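\documentclass[pre,aps,notitlepage,nofootinbib]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\T}{\mathsf{T}}

\begin{document}

\title{On exponentially long limit cycles in diluted, partially symmetric neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the synchronous dynamics of $N$ binary neurons with random Gaussian couplings on a random regular or Erd\H{o}s--R\'enyi graph of connectivity $c$. Suppose that the two couplings on a link are positively, but not perfectly, correlated, and that $c$ is a sufficiently large constant. We prove that with high probability the network has exponentially many limit cycles whose length is exponential in $N$. No fine tuning of the initial state is needed: there are exponentially many disjoint Hamming balls, of radius proportional to $N$, all of whose points flow to such cycles. On Erd\H{o}s--R\'enyi graphs with $c\le1$, in contrast, all cycles have subexponential length. The proof shows that a suitable frozen configuration of most of the neurons turns a tree of linear size among the others into a binary counter. Uncorrelated and negatively correlated couplings are not covered.
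\end{abstract}

\maketitle

\section{Introduction}

A recurrent network of binary neurons with a deterministic update rule ends, sooner or later, in a periodic pattern of activity. These limit cycles are the natural candidates for the memories of the network, and one would like to know how many there are and how long they last. For symmetric couplings the second question has a complete answer, since every cycle has length one or two~\cite{GO}. For sufficiently asymmetric random couplings, simulations and approximate theories of the fully connected network indicate cycles whose length grows exponentially with the number $N$ of neurons~\cite{GRY,Nutzel,BP97,BP98}. Such lengths are hard to establish rigorously. A network has only polynomially many couplings, so an argument that follows a trajectory runs out of fresh randomness long before the cycle closes.

Counting methods have concentrated on lengths that stay fixed as $N$ grows. Tanaka and Edwards~\cite{TE} computed the mean number of fixed points of the symmetric model, and Hwang et al.~\cite{H19} extended the calculation to short cycles and arbitrary symmetry. Our starting point is the later work of Hwang, Lanza, Parisi, Rocchi, Ruocco and Zamponi~\cite{H20} on sparse random graphs with two couplings on every link. They observed that a pair of neurons can be cut off from its surroundings by its own couplings, and that such motifs force all cycle lengths to be multiples of four. They then counted the cycles of length four by belief propagation. The cost of that method is exponential in the length, so it leaves the long cycles of the model unexplored.

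Long cycles are known to exist when the couplings are designed for the purpose. Muscinelli, Gerstner and Brea~\cite{MGB} constructed a network with an orbit of length $2^N$, and counters made of threshold units are standard (see, e.g., Ref.~\cite{HP}). Recently Kumar et al.~\cite{KKMN} gave a block architecture with $\exp(\Omega(N/\log^2N))$ cycles of length $\exp(\Omega(\sqrt N/\log N))$, which tolerate random flips of almost half of the neurons. We know of no earlier proof of exponential length in a network of this kind with unstructured Gaussian couplings, whether diluted or fully connected.

Here we give such a proof in the model of Ref.~\cite{H20}, for every degree of symmetry strictly between the symmetric and the fully asymmetric case and every sufficiently large fixed connectivity. The idea is to let a motif be isolated by the \emph{state} of its surroundings, and not only by its couplings. The network has exponentially many nearly frozen states, which exert different fields on any given neuron. We can therefore prescribe that field and still keep a fixed fraction of the states. Repeating this a linear number of times, we tune a tree of linear size so that it counts in binary.

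Several ingredients come from earlier work. States in which nearly all spins have a stability gap were obtained for symmetric couplings by the second moment method in Refs.~\cite{DGZ,MSS}. We need a version for non-reciprocal couplings with a quantitative error in $c$, and we prove one without numerical input. Boosting an exponentially small probability by concentration goes back to Frieze~\cite{Frieze}. Error correction by graph expansion is familiar from Ref.~\cite{SS}, and depth-first search for long paths from Ref.~\cite{AKS}.

\section{Model}

The neurons are the vertices of a random graph of size $N$. It is either a uniformly random $c$-regular graph (RR, with $cN$ even) or an Erd\H{o}s--R\'enyi graph with link probability $c/N$ (ER). We write $\partial i$ for the set of neighbors of $i$. The state $\sigma^t\in\{-1,1\}^N$ evolves by
\begin{equation}
\sigma_i^{t+1}=\sgn\Big(\sum_{j\in\partial i}J_{ij}\sigma_j^t\Big),
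\end{equation}
with $\sgn 0=-1$. On each link, independently,
\begin{equation}
J_{ij}=\Big(1-\frac\epsilon2\Big)S_{ij}+\frac\epsilon2A_{ij},
\end{equation}
where $S_{ij}=S_{ji}$ and $A_{ij}=-A_{ji}$ are independent standard Gaussian variables. A common rescaling does not affect the dynamics. We may thus take $(J_{ij},J_{ji})$ to be a pair of standard Gaussian variables with correlation
\begin{equation}
\eta=\frac{1-\epsilon}{1-\epsilon+\epsilon^2/2}.
\end{equation}
We assume throughout that $0<\epsilon<1$, that is, $0<\eta<1$. The length of a limit cycle is its least period.

The limit $N\to\infty$ is always taken at fixed $c$, and ``w.h.p.'' means with probability tending to one in this limit. The letter $C$ and the notation $O(\cdot)$ refer to constants independent of $c$ and $N$. We write $o_c(1)$ for a quantity that tends to zero when first $N\to\infty$ and then $c\to\infty$. The overlap of two sign vectors on the same set of neurons is the average of their coordinatewise product.

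\section{Results}

\subsection{Cycles of exponential length}

\begin{theorem}\label{thm:main}
Let $0<\epsilon<1$ and
\begin{equation}\label{eq:s0}
0<s<s_0:=\frac{\eta}{\pi(1+\eta)}.
\end{equation}
There are $\delta=\delta(\epsilon)>0$ and $c_0=c_0(\epsilon,s)$ such that the following holds for every fixed $c\ge c_0$, in both the RR and the ER ensemble. W.h.p.\ there are at least $e^{sN}$ Hamming balls of radius $c^{-2/3}N$ in $\{-1,1\}^N$ such that
\begin{itemize}
\item[(i)] every initial state in any of these balls flows to a limit cycle whose length is divisible by $2^{\lceil\delta N/c\rceil}$;
\item[(ii)] initial states in different balls flow to different limit cycles.
\end{itemize}
\end{theorem}

The theorem concerns typical networks, not averages over the disorder. It allows arbitrarily weak asymmetry, provided that $c$ is large accordingly. The exponent $s_0$ does not decay with $c$. To first order in $\eta$ it equals the annealed complexity $\eta/\pi$ of the fixed points of the fully connected network~\cite{H19}.

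The longest cycle therefore behaves differently at low and at high connectivity.

\begin{corollary}
Let $0<\epsilon<1$ and let $L_{\max}$ be the length of the longest limit cycle. For every sufficiently large fixed $c$, in both ensembles, $\delta N/c\le\log_2L_{\max}\le N$ w.h.p. In the ER ensemble with $c\le1$, $N^{-1}\log L_{\max}\to0$ in probability.
\end{corollary}

\begin{proof}
The first assertion follows from Theorem~\ref{thm:main}. For the second, let $N_k$ be the number of neurons in components of size greater than $k$. Each other component has period at most $2^k$, so $L_{\max}\le(2^k)!\,2^{N_k}$. The ratio $N_k/N$ converges in probability to the probability that a Poisson branching process of mean $c$ has more than $k$ individuals. For $c\le1$ this tends to zero as $k\to\infty$.
\end{proof}

Theorem~\ref{thm:main} rests on three propositions. We state them next and prove them in the appendices.

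\subsection{A counter on a tree}

A \emph{module} is a finite rooted tree with a distinguished output neuron, in which each neuron follows a rule
\begin{equation}\label{eq:module}
\sigma_v^{t+1}=\sgn\Big(\vartheta_v+\sum_uw_{vu}\sigma_u^t\Big)
\end{equation}
whose argument never vanishes. The sum runs over the neighbors of $v$ in the tree. The root may also have one external input. Given a module $\mathsf S$ without input and a module $\mathsf D$ with input, the \emph{cascade of length $k$} consists of one copy of $\mathsf S$ followed by $k-1$ copies of $\mathsf D$. Each copy of $\mathsf D$ reads the output of the preceding module. The whole cascade is again a tree, which is what allows it to fit into a sparse random graph.

\begin{proposition}\label{prop:counter}
There are modules $\mathsf S$ and $\mathsf D$ such that, in the cascade of any length $k$ and from any initial state, every eventual period of the last output neuron is divisible by $2^k$.
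\end{proposition}

The construction is given in Appendix~\ref{app:counter}. The biases $\vartheta_v$ are absent from the model, and will be supplied by the rest of the network.

\subsection{Static backgrounds}

Fix a constant $K\ge1$. We split the neurons, independently of the graph, into a \emph{reserve} $R$ of size $\lfloor KN/c\rfloor$ and its complement, the \emph{bulk} $V$. For every neuron put
\[
d_i=|\partial i\cap V|,\qquad k_i=|\partial i\cap R|.
\]
A bulk neuron $i$ has $k_i$ half-links pointing to the reserve, which we number in random order. Such a half-link is \emph{heavy} if the coupling $J_{iv}$ that it brings to $i$ exceeds $c^{0.01}$ in absolute value.

The \emph{bulk data} consist of the graph and the couplings inside $V$, all the numbers $d_i$ and $k_i$, and the list of heavy half-links. They do not reveal which neurons are adjacent to a given reserve neuron.

\begin{proposition}\label{prop:back}
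Let $0<\epsilon<1$, $0<s<s_0$ and $K\ge1$, and let $c$ be sufficiently large. W.h.p.\ one can construct, from the bulk data and independent auxiliary randomness, a family $\cX\subset\{-1,1\}^V$ and sets $F(\xi)\subset V$, $\xi\in\cX$, with the following properties.
\begin{itemize}
\item[(B1)] $|\cX|\ge e^{sN}$, and distinct members differ at more than $N/c$ neurons. The fraction of ordered pairs whose overlap exceeds $2c^{-1/6}$ in absolute value is at most $e^{-N/\sqrt c}$.
\item[(B2)] $F(\xi)$ contains every neuron with a heavy half-link, and $\sum_{i\in F(\xi)}(1+k_i)\le c^{-1.05}N$.
\item[(B3)] If $\sigma^0$ disagrees with $\xi$ at no more than $c^{-2/3}N$ bulk neurons, then $\sigma^t=\xi$ on $V\setminus F(\xi)$ for all large $t$.
\end{itemize}
\end{proposition}

We call the members of $\cX$ \emph{backgrounds}, and say that a trajectory \emph{settles on} $\xi$ if the conclusion of (B3) holds. It is essential that the density in (B2) is much smaller than $1/c$. A typical reserve neuron then has no neighbor in $F(\xi)$, and receives an exactly constant field from the bulk. The proof occupies Appendices~\ref{app:graph}--\ref{app:back}.

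\subsection{Embedding the counter}

\begin{proposition}\label{prop:embed}
Fix $0<\epsilon<1$ and any two modules $\mathsf S$ and $\mathsf D$ as above. There is $K$, depending only on these, such that the following holds w.h.p.\ for every $0<s<s_0$ and all sufficiently large fixed $c$. The family $\cX$ of Proposition~\ref{prop:back} has a subfamily $\cY$ with
\begin{equation}\label{eq:size}
|\cY|\ge e^{-N(\log c)/c}\,|\cX|,
\end{equation}
and the reserve contains a copy of the tree of a cascade of length at least $N/(5K^4c)$, such that the neurons of this copy eventually obey the rules of the cascade along every trajectory that settles on a member of $\cY$.
\end{proposition}

This is proved in Appendix~\ref{app:embed}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take the modules of Proposition~\ref{prop:counter} and the corresponding $K$, and put $\delta=1/(5K^4)$. Apply Propositions~\ref{prop:back} and~\ref{prop:embed} with some $s'\in(s,s_0)$ in place of $s$. For large $c$, Eq.~\eqref{eq:size} gives $|\cY|\ge e^{sN}$. As centers of the balls take the members of $\cY$, extended by $+1$ on $R$.

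By (B3), a trajectory that starts in the ball around $\xi$ settles on $\xi$. From some time on, the embedded tree therefore runs as a cascade of length at least $\lceil\delta N/c\rceil$. The length of the limit cycle is an eventual period of its last output neuron, so (i) follows from Proposition~\ref{prop:counter}.

By (B1) and (B2), distinct backgrounds $\xi,\xi'$ differ at some neuron outside $F(\xi)\cup F(\xi')$. This neuron is frozen at opposite values on the corresponding cycles, which proves (ii).
\end{proof}

\section{Conclusion}

For $0<\epsilon<1$ and large fixed connectivity, a typical diluted network has exponentially many limit cycles of exponential length. Exponential growth is the fastest possible for both quantities. The couplings are neither trained nor designed: the frozen part of the state selects a circuit that is already present in the random graph. The required connectivity is very large and $\delta$ is very small, so these particular cycles should not be expected to appear at the sizes simulated in Ref.~\cite{H20}.

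Three questions remain open. First, the proof needs $s_0>0$, and so does not reach the fully asymmetric point $\epsilon=1$ or the range $\epsilon>1$. Second, we do not determine which cycle length is the most frequent, or what happens from a uniformly random initial state. Third, two states in the same ball settle on the same background, but we do not claim that they reach the same cycle.

\appendix

\section{Construction of the counter}\label{app:counter}

In this appendix neurons take the values $0$ and $1$. Root the cascade at the root of $\mathsf S$. For a neuron $v$ at depth $d$, let $v(t)$ be its value at time $d+2t$, and call $t$ a \emph{tick}. Then $v(t)$ is a function of its parent at tick $t$ and of its children at tick $t-1$. By giving $v$ a leaf child that copies it, we also allow $v(t)$ to depend on $v(t-1)$.

Every rule below is built by repeatedly taking $\wedge$ or $\vee$ with a new, possibly negated, variable. Such a rule has the form~\eqref{eq:module}, because the new variable can be given a dominant weight. A neighbor that does not occur in a rule receives weight zero. All assertions are meant to hold from some tick on, whatever the initial state.

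\emph{Timers.} For a neuron $a$ we define a child $b=\T_k[a]$, together with its subtree, by recursion on $k$:
\begin{align*}
k=1:&\quad b(t)=a(t)\wedge\neg b(t-1),\\
k\ge2:&\quad b(t)=\T_{k-1}[b](t-1)\vee\big(a(t)\wedge\neg b(t-1)\big).
\end{align*}
We claim that, for any sequence $a$, time splits into \emph{idle ticks} and \emph{bursts}. At an idle tick $a=b=0$. A burst consists of $k+1$ ticks, with $a=1$ at the first, during which $b$ spells $1^k0$.

For $k=1$ this holds after any tick with $b=0$. Let $k\ge2$ and assume the claim for $b'=\T_{k-1}[b]$. If a burst of $b'$ starts at $t$, then $b=1$ at $t,\dots,t+k-1$ and $b(t+k)=0$. The tick $t+k$ is then idle for $b'$. After any idle tick of $b'$, the neuron $b$ copies $a$ at the next tick. That tick is thus either idle for both, or starts a burst of $b$ that ends with an idle tick of $b'$. The claim follows.

\emph{Frames.} Group the ticks into frames of nine slots, numbered $0,\dots,8$. If $k\le4$ and $a$ vanishes in slots $5$--$8$, then $\T_k[a]$ vanishes in slot $8$, and it starts a burst in slot $0$ whenever $a=1$ there. We say that a neuron \emph{carries} the sequence $(d_n)$ if in frame $n$ it spells
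\[
1,\,1,\,0,\,d_n,\,d_n,\,0,\,0,\,0,\,0 .
\]

\emph{The source $\mathsf S$.} The root $e$ is constantly $1$, so $\T_8[e]$ repeats $1^80$. Give it a child $f$ that negates it. We align the frames so that $f$ spells $10^8$. Then $a=\T_4[f]$ spells $1^40^5$. Give $a$ a child $g$, and give $g$ a child $p$, with
\[
g(t)=a(t)\wedge\big(p(t-1)\vee\neg\T_3[g](t-1)\big),\qquad p(t)=\neg p(t-1).
\]
The neuron $g$ equals $1$ in slot $0$ and vanishes in slots $4$--$8$. Its value $d_n$ in slot $3$ is the value of $p$ in slot $2$, which alternates with $n$ because $9$ is odd. The output neuron is $\T_2[g]$. It carries $(d_n)$, the indicator of a residue class modulo $2$.

\emph{The divider $\mathsf D$.} Suppose that the input $a$ carries $(d_n)$. Below the root $b$ attach a path $u,v,w$, with
\begin{align*}
b(t)&=a(t)\wedge\neg b(t-1)\wedge\big(u(t-1)\vee\neg\T_3[b](t-1)\big),\\
u(t)&=b(t)\vee\big(v(t-1)\wedge\neg u(t-1)\big),\\
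v(t)&=u(t)\vee w(t-1),\qquad w(t)=v(t)\wedge\neg w(t-1).
\end{align*}
Call $(u(t),w(t-1))$ the memory at tick $t$. Eliminating $v$ gives the following transitions.
\[
\begin{array}{l|cccc}
\text{memory at } t-1&00&01&10&11\\\hline
\text{memory at $t$ if } b(t)=0&00&10&01&00\\
\text{memory at $t$ if } b(t)=1&10&10&11&10
\end{array}
\]
The root vanishes in slots $5$--$8$ and spells $1,0,0$ in slots $0$--$2$. Hence the memory in slot $2$ of frame $n$ is $(z_n,0)$ for some bit $z_n$. Since $\T_3[b]$ spells $1,1,1,0$ in slots $0$--$3$, the root equals $d_n\wedge z_n$ in slot $3$ and $d_n\wedge\neg z_n$ in slot $4$. By the table, the memory in slots $4$, $6$ and $8$ is $(z_n\oplus d_n,0)$, where $\oplus$ is addition modulo two. The word $1,0,0$ at the start of the next frame exchanges $00$ and $10$. Thus
\begin{equation}\label{eq:z}
z_{n+1}=1\oplus z_n\oplus d_n .
\end{equation}
Finally, give $b$ a child $g$ with
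\[
g(t)=b(t)\wedge\big(\T_3[g](t-1)\vee\neg\T_4[g](t-1)\big).
\]
It copies $b$, except that it vanishes in slot $4$. The output neuron $\T_2[g]$ therefore carries $(d_n\wedge z_n)$.

Suppose that $(d_n)$ is the indicator of a residue class modulo an even number $m$. Equation~\eqref{eq:z} gives $z_{n+m}=1\oplus z_n$, so $(d_n\wedge z_n)$ is the indicator of a residue class modulo $2m$. By induction, the last output of the cascade of length $k$ shows the word $11011$ exactly once every $9\cdot2^k$ ticks. If this neuron has eventual period $L$ in the original time, then $L$ is also a period in ticks. Hence $9\cdot2^k$ divides $L$, and Proposition~\ref{prop:counter} is proved. \qed

\section{Properties of the graph}\label{app:graph}

Put $D=c^{0.4}$. For $T\subset V$, let $T^*$ be the set of bulk neurons with more than $D$ neighbors in $T$. For large $c$ the following hold w.h.p.
\begin{itemize}
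\item[(G1)] On each of $V$ and $R$, the empirical law of $(d_i,k_i)$ converges, with its moments, to the law of a pair $(d,k)$. In the ER ensemble $d$ and $k$ are independent Poisson variables of means $c-K$ and $K$. In the RR ensemble $k$ is binomial with parameters $(c,K/c)$ and $d=c-k$.
\item[(G2)] Let $U$ be the set of bulk neurons of total degree at most $2c$, and $G_U$ the adjacency matrix of the graph induced on it. Then $\|G_U-(c/N)\one\one^{\top}\|\le C\sqrt c$.
\item[(G3)] If $|T|\le c^{-0.65}N$, then $D|T^*|\le\sum_{i\in T^*}|\partial i\cap T|\le800|T|$.
\end{itemize}

Property (G1) is the usual law of large numbers for degrees. For RR graphs, (G2) follows from Friedman's bound $2\sqrt{c-1}+o(1)$ on the nontrivial eigenvalues~\cite{Friedman}. For ER graphs, deleting the links at vertices of degree above $2c$ leaves an adjacency matrix within $C\sqrt c$ of the original expectation in operator norm (Ref.~\cite{FO}; Theorem 2.1 of Ref.~\cite{LLV}). In both cases the bound passes to principal submatrices.

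To prove (G3), fix sets with $1\le|S|\le|T|=tN$ and $t\le c^{-0.65}$. Put $j=\lceil c^{0.37}|S|+200|T|\rceil$. In the ER ensemble, and in the configuration model for the RR ensemble, the probability that at least $j$ links have one end in $S$ and the other in $T$ is at most
\[
\frac{(2c|S||T|/N)^j}{j!}\le(2e\,c^{0.63}t)^j\le t^{0.02j}\le t^{4|T|}.
\]
For given $|T|$ there are at most $(e/t)^{2|T|}$ such pairs of sets, and $\sum_{|T|}(et)^{2|T|}=o(1)$. The configuration model is simple with probability bounded away from zero. So in both ensembles, w.h.p., all these pairs satisfy
\[
\sum_{i\in S}|\partial i\cap T|\le2c^{0.37}|S|+400|T|.
\]
If $S\subset T^*$, the left side is at least $D|S|\ge4c^{0.37}|S|$, and is therefore at most $800|T|$. This forces $|S|<|T|$. Consequently $|T^*|<|T|$, and we may take $S=T^*$.

\section{Configurations with a stability gap}\label{app:gap}

Fix a graph satisfying (G1)--(G3). In this appendix the bulk carries standard Gaussian couplings $J^0$, independent between links, with correlation $\eta+o_c(1)$ on each link.

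\begin{lemma}\label{lem:gap}
For $0<s<s_0$ there are $\kappa,\gamma>0$ such that, for large $c$, w.h.p.\ there is a family $\cX_0\subset\{-1,1\}^U$ of size at least $e^{sN}$ with two properties.
\begin{itemize}
\item[(a)] The fraction of ordered pairs whose overlap exceeds $c^{-1/6}$ in absolute value is at most $\exp(-\gamma c^{-1/3}N)$.
\item[(b)] For each $x\in\cX_0$, all but $Cc^{-2/3}N$ neurons $i\in U$ satisfy
\begin{equation}\label{eq:margin}
x_i\sum_{j\in\partial i\cap U}J^0_{ij}x_j\ge\kappa\sqrt c/3 .
\end{equation}
\end{itemize}
\end{lemma}

The estimates below are uniform for correlations in a small neighborhood of $\eta$, so we write $\eta$ for the correlation of $J^0$. Put
\[
n=|U|=(1-o_c(1))N,\quad \bar c=\frac{cn}N,\quad\lambda=c^{-1/2},\quad M=\frac{G_U}{\bar c},\quad\beta=\frac\eta{1+\eta}.
\]
By (G2), $\|M-n^{-1}\one\one^\top\|\le C\lambda$. In particular, every $\rho\in\{-1,1\}^U$ with average $q$ satisfies
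\begin{equation}\label{eq:local}
\sum_i\big((M\rho)_i-q\big)^2\le C\lambda^2n .
\end{equation}
Hence $U'=\{i:|(M\one)_i-1|\le1/4\}$ misses only $O(\lambda^2n)$ neurons of $U$.

Let $W=[\kappa,1/\kappa]$, with $W=(0,\infty)$ when $\kappa=0$. For standard Gaussian variables $g,g'$ of correlation $q$, define
\[
\phi=\Pr(g\in W),\quad P(q)=\Pr(g,g'\in W),\quad m(q)=\E[g\mid g,g'\in W],\quad\mu=m(0).
\]
Put $h_i(x)=\bar c^{-1/2}x_i\sum_{j\in\partial i\cap U}J^0_{ij}x_j$. We call $x$ \emph{gapped} if
\[
h_i(x)\in W\ \text{ for all } i\in U',\qquad\Big|\sum_{i\in U'}(h_i(x)-\mu)\Big|\le\lambda n .
\]
Let $Z$ be the number of gapped configurations and $Z_q$ the number of ordered gapped pairs with overlap $q$. The small constants $\zeta,\kappa>0$ will be fixed in Step 3, independently of $c$.

\emph{Step 1: comparison with a mean-field covariance.} Take $x,y$ with overlap $q$, where $|q|\le1-\zeta$. Put $\rho_i=x_iy_i$, $h=h(x)$ and $h'=h(y)$. Then
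\[
\E\,h_ih'_j=\delta_{ij}\,\rho_i(M\rho)_i+\eta\,\rho_i\rho_jM_{ij}.
\]
The same formula with $\rho=\one$ gives the covariances of $h$ and of $h'$. Replacing $M$ by $n^{-1}\one\one^\top$ yields a matrix $\hat\Gamma=\Gamma_0+\Gamma_1$, whose two terms correspond to the two terms of the formula. Under $\Gamma_0$ the pairs $(h_i,h_i')$ are independent, with unit variances and correlation $q\rho_i$. The entries of $\Gamma_1$ are $O(1/n)$.

Let $w_\pm=(1\pm q)/2$, $u=(h+h')/2$ and $v=(h-h')/2$. The vectors $u$ and $v$ are uncorrelated. On the class $\{i:\rho_i=\pm1\}$, of size $w_\pm n$, the matrix $\Gamma_0$ gives $u_i$ variance $w_\pm$ and $v_i$ variance $w_\mp$. The matrix $\Gamma_1$ adds $\eta/n$ to $\E\,u_iu_j$ within each class and to $\E\,v_iv_j$ between the classes.

Write $\bar u=(\bar u_+,\bar u_-)$ for the two class averages of $u$, and $\bar v,\bar h,\bar h'$ for overall averages. Passing from $\Gamma_0$ to $\hat\Gamma$ multiplies the variances of $\bar u_+,\bar u_-,\bar v$ by $1+\eta$ and that of $\sum_i\rho_iv_i$ by $1-\eta$. It leaves the remaining independent directions unchanged. Hence $\hat\Gamma\succeq\zeta'I$ with $\zeta'=(1-\eta)\zeta$, and the density of $\hat\Gamma$ relative to $\Gamma_0$ is at most
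\begin{equation}\label{eq:ratio}
C\exp\Big[\frac{\beta n}2\Big(|\bar u|^2+\frac{\bar v^2}{2w_+w_-}\Big)\Big].
\end{equation}

The true covariance is $\hat\Gamma+\Delta+E$, where $\|E\|\le C\lambda$ and $\Delta$ is block diagonal with $2\times2$ blocks. By Eq.~\eqref{eq:local}, $\sum_i\|\Delta_i\|^2\le C\lambda^2n$. There are thus $O(\lambda^2n)$ sites with $i\notin U'$ or $\|\Delta_i\|>\zeta'/4$. At these sites replace $(h_i,h_i')$ by new independent pairs distributed according to $\Gamma_0$. The entries of $\Gamma_1$ in the affected rows and columns form a matrix of norm $O(\lambda)$. So the new covariance $\tilde\Gamma$ has a decomposition of the same form, in which moreover $\|\Delta\|\le\zeta'/4$. In particular $\tilde\Gamma\succeq\zeta'I/2$ for large $c$.

On the cube $W^{2n}$, the Gaussian densities of $\tilde\Gamma$ and $\hat\Gamma$ agree up to a factor $e^{O(\lambda n)}$. Indeed, $\Delta+E$ has trace norm $O(\lambda n)$, which controls the difference of the log-determinants. For $z$ in the cube, the vector $z'=\hat\Gamma^{-1}z$ has norm $O(\sqrt n)$. It satisfies $z'=\Gamma_0^{-1}(z-\Gamma_1z')$, so its coordinates are bounded. Therefore $|(\Delta+E)z'|\le C\lambda\sqrt n$, and
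\[
z^\top(\hat\Gamma^{-1}-\tilde\Gamma^{-1})z=z'^\top(\Delta+E)\tilde\Gamma^{-1}z=O(\lambda n).
\]

\emph{Step 2: the two moments.} The same comparison applies to $h$ alone, with mean-field covariance $I+(\eta/n)\one\one^\top$ and with only the sites outside $U'$ replaced. The density relative to independent coordinates is then $(1+\eta)^{-1/2}e^{\beta n\bar h^2/2}$. For independent coordinates conditioned to lie in $W$, the constraint on the sum holds with probability tending to one. Hence
\begin{equation}\label{eq:first}
\E Z=e^{ns_\kappa+O(\lambda n)},\qquad s_\kappa=\log(2\phi)+\frac{\beta\mu^2}2 .
\end{equation}
As $\kappa\to0$ we have $\phi\to1/2$ and $\mu^2\to2/\pi$, so $s_\kappa$ tends to the constant $s_0$ of Eq.~\eqref{eq:s0}.

Now suppose that $x$ and $y$ are both gapped. Independently of this event, the replaced pairs all fall in $W^2$ with probability $e^{-O(\lambda^2n)}$. The new vector then lies in the cube, and $\bar h$ and $\bar h'$ are $\mu+O(\lambda)$. It follows that $\bar v=O(\lambda)$ and $w_+\bar u_++w_-\bar u_-=\mu+O(\lambda)$. Since $w_+^2+w_-^2=(1+q^2)/2$, the exponent in Eq.~\eqref{eq:ratio} becomes
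\[
\frac{n\beta\mu^2}{1+q^2}+\frac\beta2Y^2+O(\lambda n),\qquad Y=\sqrt{\frac{2n}{1+q^2}}\;(w_-\bar u_+-w_+\bar u_-).
\]
Under $\Gamma_0$ the linear form $Y$ has variance one, and the cube has probability $P(q)^{w_+n}P(-q)^{w_-n}$. Conditionally on the cube, $Y$ has mean
\[
Y_0=\sqrt{\frac{2n}{1+q^2}}\;b(q),\qquad b(q)=w_-m(q)-w_+m(-q).
\]
Restricting a Gaussian law to a convex set does not increase the variance of a linear form~\cite{BL}. Applied to every exponential tilt, this gives $\E e^{tY}\le e^{tY_0+t^2/2}$ under the conditioned law. Take $t=\sqrt\beta\,g$ and average over an independent standard Gaussian $g$. Since $\beta/(1-\beta)=\eta$, we obtain
\[
\E e^{\beta Y^2/2}\le(1-\beta)^{-1/2}e^{\eta Y_0^2/2}.
\]
The fraction of all pairs that have overlap $q$ is at most $\exp[-n\sum_\pm w_\pm\log(2w_\pm)]$. Together with Eq.~\eqref{eq:first}, these bounds give $\E Z_q\le(\E Z)^2e^{n\Psi_\kappa(q)+O(\lambda n)}$, where
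\begin{equation}\label{eq:Psi}
\Psi_\kappa(q)=\sum_\pm w_\pm\log\frac{P(\pm q)}{2w_\pm\phi^2}+\frac{\eta\,b(q)^2-\beta\mu^2q^2}{1+q^2}.
\end{equation}

\emph{Step 3: the maximum is at zero overlap.} First evaluate Eq.~\eqref{eq:Psi} at $\kappa=0$. Write $q=\sin\theta$ with $|\theta|<\pi/2$. The Gaussian quadrant integrals are
\[
P(q)=\frac14+\frac\theta{2\pi},\qquad m(q)=\sqrt{\frac\pi2}\;\frac{1+q}{\pi/2+\theta}.
\]
Since $P(q)+P(-q)=2\phi^2$, the sum in Eq.~\eqref{eq:Psi} is nonpositive by Jensen's inequality. Moreover,
\[
|b(q)|=\sqrt{\frac\pi2}\;\frac{|\theta|\cos^2\theta}{\pi^2/4-\theta^2}\le\sqrt{\frac\pi2}\;\frac{4|q|}{\pi^2}.
\]
Here we used $|\theta|\cos\theta\le|\sin\theta|$, and $\cos\theta\le1-4\theta^2/\pi^2$, which follows from the product formula for the cosine. As $\beta\mu^2\ge\eta/\pi$, we conclude that
\[
\Psi_0(q)\le-\frac\eta{2\pi}\Big(1-\frac8{\pi^2}\Big)q^2 .
\]

Choose $\zeta$ so that at most $e^{ns_0/4}$ configurations have overlap above $1-\zeta$ in absolute value with a given one. Each $\Psi_\kappa$ is even and vanishes at zero. Differentiating the bivariate Gaussian density under the integrals shows that $\Psi_\kappa\to\Psi_0$ in $C^2[-1+\zeta,1-\zeta]$ as $\kappa\to0$. So $(\Psi_\kappa-\Psi_0)/q^2\to0$ uniformly on this interval. Fix $\kappa>0$ such that $\Psi_\kappa(q)/q^2$ is bounded above by a negative constant there, and such that $s_\kappa>\max(s,s_0/2)$. For $|q|>1-\zeta$, use the trivial bound $Z_q\le Ze^{ns_0/4}$. We obtain $\gamma'>0$ such that, for all $q$,
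\begin{equation}\label{eq:second}
\E Z_q\le(\E Z)^2\exp(-\gamma'q^2n+C\lambda n).
\end{equation}

\emph{Step 4: passage to high probability.} Put $q_0=c^{-1/6}$, so that $q_0^2\gg\lambda$. By Eq.~\eqref{eq:second} and the Paley--Zygmund inequality, $Z\ge\E Z/2$ with probability at least $e^{-C\lambda n}$. By Markov's inequality,
\[
\sum_{|q|>q_0}Z_q\le\tfrac14(\E Z)^2e^{-\gamma'q_0^2n/2}
\]
except with probability $e^{-\gamma'q_0^2n/3}$. The set $\mathcal E$ of couplings for which both statements hold thus has probability at least $e^{-C\lambda n}$.

A standard Gaussian vector is at distance more than $t$ from a set $\mathcal E$ with probability at most $e^{-t^2/4}/\Pr(\mathcal E)$~\cite{Ledoux}. Our couplings are the image of such a vector under a linear map of norm at most $\sqrt2$. Hence w.h.p.\ there is $J'\in\mathcal E$ with
\[
\sum_ir_i^2\le C\lambda n,\qquad r_i^2:=\sum_{j\in\partial i\cap U}(J^0_{ij}-J'_{ij})^2 .
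\]
Let $\langle\cdot\rangle$ denote the average over independent uniform $x,y$ among the gapped configurations of $J'$. By the Cauchy--Schwarz inequality,
\[
\Big\langle\Big(\sum_{j\in\partial i\cap U}(J^0_{ij}-J'_{ij})x_j\Big)^2\Big\rangle
\le r_i^2\Big(\sum_{j,l\in\partial i\cap U}\langle x_jx_l\rangle^2\Big)^{1/2}
=r_i^2\,\bar c\,\big\langle(M\rho)_i^2\big\rangle^{1/2}.
\]
We have $\langle q^2\rangle\le2q_0^2$. By Eq.~\eqref{eq:local}, all but $C\lambda^2n/q_0^2=Cc^{-2/3}n$ sites therefore satisfy $\langle(M\rho)_i^2\rangle\le6q_0^2$.

At such a site in $U'$, Eq.~\eqref{eq:margin} can fail only if passing from $J'$ to $J^0$ changes the field by more than $\kappa\sqrt{\bar c}/2$. This happens for a fraction at most $Cq_0r_i^2$ of the configurations. The sum of these fractions is at most $Cq_0\lambda n=Cc^{-2/3}n$. So the average number of sites violating Eq.~\eqref{eq:margin} is $O(c^{-2/3}n)$. Let $\cX_0$ consist of the gapped configurations of $J'$ with at most twice the average number of violations. It contains at least half of them, and Lemma~\ref{lem:gap} follows. \qed

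\section{From gapped configurations to backgrounds}\label{app:back}

We now prove Proposition~\ref{prop:back}. Put $\ell=c^{0.01}$ and $\tau=c^{-0.01}$. Write the bulk couplings as
\[
J=\sqrt{1-\tau^2}\,J^0+\tau X .
\]
Here $J^0$ has correlation $\eta/(1-\tau^2)$ on each link, and all entries of $X$ are standard Gaussian variables independent of each other and of $J^0$. Apply Lemma~\ref{lem:gap} to $J^0$ with an exponent slightly larger than $s$. From now on only $X$ is random.

Call $i\in V$ \emph{irregular} if one of the following holds: it belongs or is adjacent to $V\setminus U$; $d_i<c/2$; $k_i>\ell$; it has a heavy half-link; or some $|J^0_{ij}|$ exceeds $\ell$. By (G1) and Gaussian tail bounds, w.h.p.\ there are at most $c^{-10}N$ irregular neurons, and $\sum_{i:k_i>\ell}k_i\le c^{-10}N$.

Fix $x\in\cX_0$. Call any other bulk neuron \emph{noisy} if
\[
\max_j|X_{ij}|>\ell\quad\text{or}\quad\tau\Big|\sum_jX_{ij}x_j\Big|>\kappa\sqrt c/12 .
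\]
These events are independent and have probability at most $c^{-10}$. So w.h.p.\ there are at most $2c^{-10}N$ noisy neurons. Condition on the set of noisy neurons. The rows of $X$ remain independent.

\emph{The core.} Let $B_0$ consist of the irregular neurons, the noisy neurons, and those that violate Eq.~\eqref{eq:margin}. Enlarge it by adding, one at a time and as long as possible, a bulk neuron with more than $D$ neighbors in the current set. If the current set $T$ reached size $2|B_0|>0$, we would have $|T^*|\ge|T|/2$, contrary to (G3). The final set $B$ thus satisfies
\[
|B|\le Cc^{-2/3}N\le c^{-0.65}N.
\]
We call $V\setminus B$ the \emph{core}.

A core neuron $i$ has all its incoming couplings bounded by $2\ell$, and $x_i\sum_{j\in\partial i\cap U}J_{ij}x_j\ge\kappa\sqrt c/5$. It has at most $D$ neighbors in $B$ and at most $\ell$ in $R$. Let $T_t$ be the set of core neurons with $\sigma_i^t\ne x_i$. If a core neuron is not in $T_t^*$, its field at time $t$ differs from $\sum_{j\in\partial i\cap U}J_{ij}x_j$ by at most
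\[
8\ell D+\ell^2<\kappa\sqrt c/5.
\]
Hence $T_{t+1}\subset T_t^*$. If $|T_0|\le c^{-2/3}N$, then (G3) gives $|T_{t+1}|\le|T_t|/2$ for all $t$, so the core eventually equals $x$ for ever.

\emph{Pinning further neurons.} Let $B^\dagger$ consist of the irregular neurons, the noisy neurons, and $B\cap B^*$. Put $B'=B\setminus B^\dagger$. By (G3),
\begin{equation}\label{eq:dagger}
|B^\dagger|\le Cc^{-16/15}N,\qquad\sum_{i\in B'}|\partial i\cap B^\dagger|\le800|B|+3Dc^{-10}N\le Cc^{-2/3}N .
\end{equation}
Declare the core \emph{pinned}, with values $\xi_i=x_i$. Then perform ten rounds of the following rule. In each round, pin simultaneously every unpinned $i\in B'$ for which
\begin{equation}\label{eq:pin}
\Big|\sum_{j\in\partial i\text{ pinned}}J_{ij}\xi_j\Big|>2\ell\,\nu_i ,
\end{equation}
where $\nu_i$ is the number of unpinned neighbors of $i$, including those in $R$. Let $\xi_i$ be the sign of this sum. The couplings into $i$ are bounded by $2\ell$, so its unpinned neighbors cannot overturn that sign. By induction over the rounds, once the core has settled, every pinned neuron settles on its value $\xi_i$.

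Let $F$ be the set of bulk neurons left unpinned, and put $\xi=1$ on $F$. Then (B3) holds. It remains to bound $|F|$.

For $S\subset B'$, the \emph{$S$-process} is the same procedure with the neurons of $S$ never pinned. For $i\in B'$ and $0\le t\le10$, let $p_t(i)$ be the largest probability that $i$ is unpinned after $t$ rounds of the $S$-process, over all $S\not\ni i$ with $|S|\le10-t$.

Suppose that $t\ge1$ and that $i$ is unpinned after $t$ rounds of the $S$-process. Then the first $t-1$ rounds coincide with those of the $(S\cup\{i\})$-process, and Eq.~\eqref{eq:pin} fails after them. The latter process does not use row $i$ of $X$. That row is a standard Gaussian vector conditioned on an event of probability at least $1/2$, and $i$ has at least $c/4$ core neighbors. Given the other rows, the sum in Eq.~\eqref{eq:pin} for the latter process therefore has density at most $C/(\tau\sqrt c)$. So the inequality fails with probability at most $\omega\nu_i$, where
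\[
\omega=\frac{C\ell}{\tau\sqrt c}=Cc^{-0.48}.
\]
Averaging $\nu_i$, and using $k_i+|S|\le2\ell$, we find
\[
p_t(i)\le\omega\Big(2\ell+|\partial i\cap B^\dagger|+\sum_{j\in\partial i\cap B'}p_{t-1}(j)\Big).
\]
Degrees inside $B'$ are at most $D$. Summing over $i$ and using Eq.~\eqref{eq:dagger} gives
\[
\sum_ip_t(i)\le C\omega\ell\,c^{-2/3}N+\omega D\sum_ip_{t-1}(i).
\]
Since $\omega D=Cc^{-0.08}$ and $\sum_ip_0(i)\le|B|$, it follows that $\sum_ip_{10}(i)\le c^{-1.1}N$.

Changing one row of $X$ affects only neurons within distance ten in the graph induced on $B'$, and their number is bounded independently of $N$. By the bounded differences inequality, $|F|\le Cc^{-16/15}N$ with probability $1-o(1)$, uniformly in $x$. In that case
\[
\sum_{i\in F}(1+k_i)\le(1+\ell)|F|+c^{-10}N\le c^{-1.05}N .
\]
All irregular neurons belong to $F$, so (B2) holds.

\emph{Choice of the family.} By Markov's inequality, w.h.p.\ this construction succeeds for at least half of the $x\in\cX_0$. Among these choose a maximal subset with mutual distances greater than $3c^{-0.65}N$. Counting the points of a Hamming ball shows that this loses at most a factor $\exp(Cc^{-0.65}N\log c)$. Let $\cX$ be the set of the corresponding vectors $\xi$.

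Each $\xi$ agrees with its $x$ outside $B$, and $V\setminus U\subset B$. Hence mutual distances in $\cX$ exceed $c^{-0.65}N$, and overlaps change by $O(c^{-0.65})$. Since $c^{-0.65}\log c\ll c^{-1/2}\ll c^{-1/3}$, Lemma~\ref{lem:gap} gives (B1). \qed

\section{Growing the cascade}\label{app:embed}

We prove Proposition~\ref{prop:embed}. Condition on the bulk data and on $\cX$. In either ensemble, the rest of the graph is uniform among simple graphs with the prescribed numbers $d_i$ and $k_i$. It can be generated by two independent uniform matchings, conditioned on producing no loop or multiple link. One pairs the $k_v$ \emph{inner} half-links of the neurons $v\in R$ among themselves. The other pairs their $d_v$ \emph{outer} half-links with the half-links that point from the bulk to the reserve.

When the degree laws converge with their second moments, as in (G1), such matchings are simple with probability bounded away from zero~\cite{Janson}. We may therefore omit the conditioning when proving that an event holds w.h.p. We expose the matchings one link at a time, together with the couplings.

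Let $n_0$ bound the sizes of the two modules. Choose $a>0$ so small that no rule~\eqref{eq:module} changes when each weight and bias is perturbed by at most $a$ and two further inputs of weight at most $a$ in absolute value are added.

Call $v\in R$ \emph{typical} if $K/2\le k_v\le2K$ and $c/2\le d_v\le2c$. There are $(1+o(1))K|R|$ inner half-links. For $K$ large and then $c$ large, (G1) implies that a fraction at most $K^{-3}$ of them belong to neurons that are not typical.

For $v\in R$ put $H_v(\xi)=\sum_{j\in\partial v\cap V}J_{vj}\xi_j$. Call $v$ \emph{quiet} for $\xi$ if it has no neighbor in $F(\xi)$. Along a trajectory that settles on $\xi$, a quiet neuron eventually receives exactly the field $H_v(\xi)$ from the bulk.

\begin{lemma}\label{lem:tune}
Let $K\ge400$. Suppose that at most a fraction $1/K$ of the outer half-links has been exposed. On the basis of what has been exposed, choose a family $\cY\subset\cX$ satisfying Eq.~\eqref{eq:size}, a typical neuron $v$ with no exposed outer half-link, and an interval $I\subset[-3K^2,3K^2]$ of length $2a$. Expose the outer half-links of $v$. Then:
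\begin{itemize}
\item[(a)] With conditional probability $1-o_c(1)$, there is a sign $\chi_v$ such that $v$ is quiet and $\chi_vH_v(\xi)>2K^2$ for at least $|\cY|/c$ backgrounds $\xi\in\cY$.
\item[(b)] With conditional probability at least $1-200/K-o_c(1)$, the neuron $v$ is quiet and $H_v(\xi)\in I$ for at least $|\cY|/c$ backgrounds $\xi\in\cY$.
\end{itemize}
\end{lemma}

\begin{proof}
First expose the $d=d_v$ partners without their couplings. Up to $o(1)$ in total variation, they are independent and uniform among the unmatched bulk half-links. By (B2), for each $\xi$ the probability that $v$ is not quiet is $O(c^{-0.05})$. So with probability $1-o_c(1)$ the family $\cY'\subset\cY$ for which $v$ is quiet has size at least $3|\cY|/4$.

In that case none of the partners is heavy. The $d$ couplings into $v$ are then within $2c\Pr(|g|>c^{0.01})=o_c(1)$ in total variation of independent standard Gaussian variables, and we replace them by such variables. Each $H_v(\xi)$ is now centered Gaussian with variance $d$, so $\Pr(|H_v(\xi)|\le2K^2)=o_c(1)$. Part (a) follows from Markov's inequality, with $\chi_v$ the more frequent sign.

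For (b), let $r=d^{-1}\sum_{j\in\partial v\cap V}\xi_j\xi'_j$, which is the correlation of $H_v(\xi)$ and $H_v(\xi')$. Its mean $\tilde q$ over the choice of partners is the average of $\xi_j\xi_j'$ over the unmatched bulk half-links. By (G1) and the Cauchy--Schwarz inequality, weighting the bulk neurons by $k_j$ changes an overlap by at most $2/\sqrt K$. Removing the matched half-links changes it by at most $2/K$. By (B1) and Eq.~\eqref{eq:size}, all but a fraction $o(1)$ of the pairs in $\cY$ thus have $|\tilde q|\le5/\sqrt K\le1/4$.

Let $\langle\cdot\rangle$ be the average over pairs in $\cY$. Then $\E\langle r^2\rangle\le25/K+o_c(1)$. By Hoeffding's and Markov's inequalities, with probability $1-o_c(1)$ at most a fraction $1/c$ of the pairs have $|r|>1/2$.

Fix the partners, and let $Y$ be the fraction of $\cY'$ with $H_v(\xi)\in I$. Its mean is
\[
p=(1+o_c(1))\frac{2a}{\sqrt{2\pi d}}.
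\]
For $|r|\le1/2$, the joint density of $H_v(\xi)$ and $H_v(\xi')$ is at most $(1+r^2)/(2\pi d)$. Restricting from $\cY$ to $\cY'$ at most doubles the pair average of a nonnegative quantity. Therefore
\[
\E Y^2\le(1+o_c(1))\,p^2\big(1+2\langle r^2\rangle\big)+2p/c .
\]
Chebyshev's inequality gives $\Pr(Y<p/2)\le8\langle r^2\rangle+o_c(1)$. Averaging over the partners proves (b), since $3p/8\ge1/c$ for large $c$.
\end{proof}

\emph{The search.} We perform $Q=\lfloor|R|/K^5\rfloor$ trials, each of which tries to install one module. We maintain a family $\cY$, initially $\cX$, and a stack of \emph{ports}, initially empty.

A port is a typical neuron $u$ with exactly one exposed link. This link joins it to the output neuron $v$ of an installed module, with $|J_{vu}|\le a$ and with $J_{uv}$ within $a$ of the input weight of $\mathsf D$. A reserve neuron is \emph{touched} once it has served as a root or one of its links has been exposed. A trial has three stages and stops at its first failure.
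\begin{enumerate}
\item \emph{Root.} If the stack is nonempty, remove its top port and use it as the root of a copy of $\mathsf D$. Otherwise use an untouched typical neuron as the root of a copy of $\mathsf S$.

\item \emph{Growth.} Add two leaves, the future ports, below the output neuron of the module. Starting from the root, expose all remaining inner links of each module neuron that has been located. Locate its children at distinct new neighbors for which both couplings are within $a$ of the prescribed weights. Call its other new neighbors \emph{passive}, and expose all their inner links as well. The trial fails if suitable children cannot be found. It also fails as soon as a newly exposed link leads to a touched or non-typical neuron, or carries a coupling of absolute value greater than $K$.

\item \emph{Tuning.} Apply Lemma~\ref{lem:tune}(a) to each passive neuron in turn. Then apply Lemma~\ref{lem:tune}(b) to each module neuron $v$ in turn, with
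\begin{equation}\label{eq:target}
I=\vartheta_v-\sum_{u\in\partial v\text{ passive}}J_{vu}\chi_u+[-a,a].
\end{equation}
This interval lies in $[-3K^2,3K^2]$ for large $K$. After each application, replace $\cY$ by the subfamily provided by the lemma. The trial fails if the conclusion of the lemma does not hold.
\end{enumerate}
If all stages succeed, the module is installed and its two ports are pushed on the stack. If the trial fails because a link leads to a port on the stack, that port is deleted.

\emph{An installed module obeys its rules.} Consider a trajectory that settles on a member of the final family $\cY$. A passive neuron $u$ receives a field of absolute value at most $2K^2$ from the reserve, so it is eventually frozen at $\chi_u$. By Eq.~\eqref{eq:target}, the bulk and the passive neurons together then give each module neuron $v$ a constant field within $a$ of $\vartheta_v$. Its only other neighbors are its parent, its children in the module, and at most two ports. By the choice of $a$, it follows its rule~\eqref{eq:module} exactly, whatever the ports do.

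\emph{A trial is likely to succeed.} A trial exposes the links of at most $3n_0K$ neurons, all of them typical. It thus exposes at most $6n_0K^2$ inner links and touches at most $7n_0K^2$ neurons.

Over the whole search, at most $6n_0KcQ$ outer half-links are exposed, out of at least $c|R|/2$. The family $\cY$ shrinks by a factor of at most $c^{3n_0KQ}$, where $Q\le N/(K^4c)$. For large $K$, the hypotheses of Lemma~\ref{lem:tune}, including Eq.~\eqref{eq:size}, therefore hold throughout.

Touched typical neurons own at most $14n_0K^3Q$ inner half-links, while at least $K|R|/2$ inner half-links remain unmatched. So a newly exposed link leads to a touched or non-typical neuron with probability at most $(28n_0+3)K^{-3}$. Given the past, the probabilities of the different failures in one trial are bounded as follows.
\begin{itemize}
\item Meeting a touched or non-typical neuron has probability at most $6n_0(28n_0+3)/K$.
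\item Meeting a coupling larger than $K$ has probability at most $12n_0K^2\Pr(|g|>K)$.
\item Since $|\eta|<1$, a new link suits a given child with probability at least some $p_0>0$ that depends only on $\eta$ and the modules. Each module neuron has at least $K/2-1$ new links, which we can split into $n_0+2$ groups. Missing a child has probability at most $(n_0+2)(1-p_0)^{\lfloor(K/2-1)/(n_0+2)\rfloor}$.
\item Tuning fails with probability at most $200n_0/K+o_c(1)$.
\end{itemize}
Choose $K$, and then $c$, so that the sum is at most $1/10$. The number of failed trials is then stochastically dominated by a binomial variable with parameters $(Q,1/10)$, and w.h.p.\ it is at most $Q/6$.

\emph{The cascade is long.} A success increases the size of the stack by at least one, and a failure decreases it by at most two. So w.h.p.\ the final stack contains at least $Q/2$ ports.

Define the level of a port as the length of the installed cascade that leads to it. Levels are nondecreasing from the bottom of the stack to the top. Each level occurs at most twice, because a new pair of ports has a higher level than every port remaining on the stack. Some port therefore has level at least $Q/4$, which is at least $N/(5K^4c)$ for large $N$. This proves Proposition~\ref{prop:embed}. \qed

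\begin{thebibliography}{99}
\bibitem{GO} E. Goles and J. Olivos, Periodic behaviour of generalized threshold functions, Discrete Math. \textbf{30}, 187 (1980).
\bibitem{GRY} H. Gutfreund, J. D. Reger and A. P. Young, The nature of attractors in an asymmetric spin glass with deterministic dynamics, J. Phys. A \textbf{21}, 2775 (1988).
\bibitem{Nutzel} K. N\"utzel, The length of attractors in asymmetric random neural networks with deterministic dynamics, J. Phys. A \textbf{24}, L151 (1991).
\bibitem{BP97} U. Bastolla and G. Parisi, Attractors in fully asymmetric neural networks, J. Phys. A \textbf{30}, 5613 (1997).
\bibitem{BP98} U. Bastolla and G. Parisi, Relaxation, closing probabilities and transition from oscillatory to chaotic attractors in asymmetric neural networks, J. Phys. A \textbf{31}, 4583 (1998).
\bibitem{TE} F. Tanaka and S. F. Edwards, Analytic theory of the ground state properties of a spin glass. I, J. Phys. F \textbf{10}, 2769 (1980).
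\bibitem{H19} S. Hwang, V. Folli, E. Lanza, G. Parisi, G. Ruocco and F. Zamponi, On the number of limit cycles in asymmetric neural networks, J. Stat. Mech. (2019) 053402; arXiv:1810.09325.
\bibitem{H20} S. Hwang, E. Lanza, G. Parisi, J. Rocchi, G. Ruocco and F. Zamponi, On the number of limit cycles in diluted neural networks, arXiv:2001.00262 (2020).
\bibitem{MGB} S. P. Muscinelli, W. Gerstner and J. Brea, Exponentially long orbits in Hopfield neural networks, Neural Comput. \textbf{29}, 458 (2017).
\bibitem{HP} Y. Hitron and M. Parter, Counting to ten with two fingers: compressed counting with spiking neurons, arXiv:1902.10369 (2019).
\bibitem{KKMN} A. Kumar, A. Khina, F. Mallmann-Trenn and E. Natale, Beyond fixed points: superpolynomial capacity of asymmetric Hopfield networks, arXiv:2605.24611 (2026).
\bibitem{DGZ} Y. Dandi, D. Gamarnik and L. Zdeborov\'a, Maximally-stable local optima in random graphs and spin glasses: phase transitions and universality, arXiv:2305.03591 (2023).
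\bibitem{MSS} D. Minzer, A. Sah and M. Sawhney, On perfectly friendly bisections of random graphs, Ann. Probab. \textbf{52} (2024).
\bibitem{Frieze} A. M. Frieze, On the independence number of random graphs, Discrete Math. \textbf{81}, 171 (1990).
\bibitem{SS} M. Sipser and D. A. Spielman, Expander codes, IEEE Trans. Inf. Theory \textbf{42}, 1710 (1996).
\bibitem{AKS} M. Ajtai, J. Koml\'os and E. Szemer\'edi, The longest path in a random graph, Combinatorica \textbf{1}, 1 (1981).
\bibitem{Friedman} J. Friedman, A proof of Alon's second eigenvalue conjecture and related problems, Mem. Amer. Math. Soc. \textbf{195}, no.~910 (2008).
\bibitem{FO} U. Feige and E. Ofek, Spectral techniques applied to sparse random graphs, Random Struct. Algorithms \textbf{27}, 251 (2005).
\bibitem{LLV} C. M. Le, E. Levina and R. Vershynin, Concentration and regularization of random graphs, Random Struct. Algorithms \textbf{51}, 538 (2017); arXiv:1506.00669.
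\bibitem{BL} H. J. Brascamp and E. H. Lieb, On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, J. Funct. Anal. \textbf{22}, 366 (1976).
\bibitem{Ledoux} M. Ledoux, \emph{The Concentration of Measure Phenomenon} (American Mathematical Society, 2001).
\bibitem{Janson} S. Janson, The probability that a random multigraph is simple, Combin. Probab. Comput. \textbf{18}, 205 (2009); Part II, which includes the bipartite case, J. Appl. Probab. \textbf{51A}, 123 (2014).
\end{thebibliography}

\end{document}
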